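\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\dist}{\mathtt{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}{Assumption}

\title{Learning to Control in Metric Space with One Witness per Episode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online reinforcement learning for deterministic systems on a metric
state-action space. Yang, Ni and Wang bound the regret of their optimistic
algorithm, over $K$ episodes of length $H$, by $H|\cN(\epsilon)|+2\epsilon LKH$,
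where $\cN(\epsilon)$ is an $\epsilon$-net and $L$ measures smoothness. In doubling
dimension $d$ and diameter $D$, this gives $O(H(DLK)^{d/(d+1)})$. We prove their
theorem with one lemma and one telescoping sum, by charging the whole regret of
each episode to a single state-action pair. The proof attains the stated value of
$L$, which the original argument slightly misses. The same lemma improves the rate
to $O(HDLK^{(d-1)/d})$ for $d\ge2$, and shows that the algorithm needs to store only
one transition per episode.
\end{abstract}

\section{Introduction}

An agent that controls an unknown system with a continuum of states may never meet
the same state twice. It can still learn if nearby states and actions behave alike.
Yang, Ni and Wang \cite{ynw} made this precise for deterministic systems. Their
algorithm, UCRL-FA, acts greedily on optimistic Lipschitz estimates of the
$Q$-functions, and their main theorem bounds its regret by
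\[
H|\cN(\epsilon)|+2\epsilon LKH .
\]

The original analysis follows all $KH$ state-action pairs that the agent plays. It
has three lemmas: one on a function approximation oracle, one on optimism, and one
that compares each pair with its nearest neighbor in the data. It then runs a
recursion against the $Q$-function of the current policy, and splits the episodes
according to whether any of their steps enters a new cell of the net.

In this paper we follow just one pair per episode. We call it the \emph{witness}
$z_k$ of episode $k$; it is the pair with the largest Bellman error. If $\Delta_k$
is the regret of the episode and $r$ is the reward function, then
\begin{equation}\label{eq:intro}
\Delta_k/H\le r(z_j)-r(z_k)+L\cdot\dist(z_j,z_k)\qquad\text{for all }j<k.
\end{equation}
This is a statement about $K$ points of a metric space, with no trajectories or
value estimates left in it. Summing it over consecutive witnesses in one cell of the
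net makes the rewards cancel, and the theorem follows.

Two short estimates are shared with \cite{ynw}: optimism, and the continuity of the
estimated value of the next state. We have no use for the oracle and its
interpolation property, the nearest-neighbor operator, the value functions of the
policies played, or the record of the cells that each trajectory enters. The
algorithm, the assumptions and the constants are those stated in \cite{ynw}, and the
proof relies on no outside result.

\section{Related Literature}

Regret in deterministic episodic systems was studied by Wen and Van Roy \cite{wen}
in terms of a hypothesis class for the optimal $Q$-function. Stochastic systems on
metric spaces, where the rates are different, are treated in \cite{song,domingues}.
The theorems reproved here are Theorems~3 and~4 of \cite{ynw}. Shen and Yang
\cite{shen} quote them and transfer them to bi-Lipschitz images of the state-action
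space. The only earlier proof we know is the original one.

Several of our tools are borrowed. Writing the error of a greedy policy as a sum of
Bellman errors is standard; see \cite[Lemma~1]{jiang}. Selecting a single stage with
a large Bellman error is the device behind the OLIVE algorithm of Jiang et al.\
\cite{jiang}. Our contribution is to apply it to UCRL-FA, and to leave the reward
difference in \eqref{eq:intro} unestimated so that it cancels across episodes.

For $H=1$, UCRL-FA is essentially the optimization method of Piyavskii
\cite{piyavskii} and Shubert \cite{shubert}. That method is analyzed by showing that
poor queries are far apart \cite{bouttier}. In this way Ozaki and Liu \cite{ozaki}
bound its cumulative regret on $[0,1]^d$ by order $K^{(d-1)/d}$, and they give a
matching lower bound. Section~\ref{sec:rate} applies the same idea to witnesses,
together with the sorting argument used by Russo and Van Roy \cite{russo}.

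\section{Problem Formulation}

We recall the setting of \cite{ynw}.

\subsection{Deterministic MDP}

Let $\cS$ and $\cA$ be sets of states and actions, and let $\cX=\cS\times\cA$. The
system has a transition function $f:\cX\to\cS$, a reward function $r:\cX\to[0,1]$
and a horizon $H$. Its optimal value functions are given by $V^*_{H+1}=0$ and, for
$h=H,\dots,1$,
\[
Q^*_h(x)=r(x)+V^*_{h+1}(f(x)),\qquad V^*_h(s)=\sup_{a\in\cA}Q^*_h(s,a).
\]

\subsection{Episodes and Regret}

The agent knows neither $f$ nor $r$. Episode $k$ begins at a state $s^{(k)}_1$, which
may depend on $k$ in any way. At stage $h$ the agent plays a pair
$x^{(k)}_h=(s^{(k)}_h,a^{(k)}_h)$, and observes $r(x^{(k)}_h)$ and
$s^{(k)}_{h+1}=f(x^{(k)}_h)$. We set
\[
\Delta_k=V^*_1(s^{(k)}_1)-\sum_{h=1}^H r(x^{(k)}_h),\qquad
\reg(K)=\sum_{k=1}^K\Delta_k .
\]
Since rewards lie in $[0,1]$, we have $\Delta_k\le H$.

\section{Policy Exploration in Metric Space}

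\subsection{Metric and Continuity}

Let $\dist$ be a metric, or a pseudometric, on $\cX$ with finite diameter $D>0$.

\begin{assump}[Lipschitz continuity]\label{as:lip}
There are $L_1,L_2>0$ such that, for all $x,y\in\cX$, $a\in\cA$ and $1\le h\le H$,
\begin{align}
|Q^*_h(x)-Q^*_h(y)|&\le L_1\cdot\dist(x,y),\label{eq:lipQ}\\
\dist\big[(f(x),a),(f(y),a)\big]&\le L_2\cdot\dist(x,y).\label{eq:lipf}
\end{align}
\end{assump}

Throughout, $L=(L_2+1)L_1$. The reward $r=Q^*_H$ is $L_1$-Lipschitz, and hence
$L$-Lipschitz.

\subsection{The Optimistic Algorithm}

By UCRL-FA we mean Algorithm~2 of \cite{ynw} with the nearest-neighbor approximator,
which works as follows. The buffer $B^{(k)}$ holds the pairs played before episode
$k$, so $f$ and $r$ are known on it. In the first episode the buffer is empty and the
actions are arbitrary. Before each episode $k\ge2$, the agent sets $V_{H+1}=0$ and
computes, for $h=H,\dots,1$,
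\begin{equation}\label{eq:Q}
Q_h(x)=\min_{y\in B^{(k)}}\Big[r(y)+V_{h+1}(f(y))+L_1\cdot\dist(x,y)\Big],
\qquad V_h(s)=\sup_{a\in\cA}Q_h(s,a).
\end{equation}
For $h=H$, the minimum includes the constant $1$ as one more term. The agent then
plays $a^{(k)}_h\in\arg\max_a Q_h(s^{(k)}_h,a)$; as in \cite{ynw}, a maximizer is
assumed to exist. All bounds below hold on every run, however ties are broken.

\section{Regret Analysis}

We first state the two theorems and then prove them.

\subsection{Main Results}

A set $\cN(\epsilon)\subset\cX$ is an \emph{$\epsilon$-net} if every point of $\cX$
lies within distance $\epsilon$ of one of its points.

\begin{theorem}[{\bf Regret from a Net}; {\cite[Theorem~3]{ynw}}]\label{thm:net}
Under Assumption~\ref{as:lip}, for every $\epsilon>0$ and every $\epsilon$-net
$\cN(\epsilon)$, UCRL-FA satisfies
\[
\reg(K)\le H|\cN(\epsilon)|+2\epsilon LKH .
\]
\end{theorem}

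The \emph{doubling dimension} of $\cX$ is the least integer $d\ge1$ for which each
closed ball is contained in a union of $2^d$ closed balls with half its radius.

\begin{theorem}[{\bf Regret in Doubling Spaces}; {\cite[Theorem~4]{ynw}}]
\label{thm:doubling}
If in addition $\cX$ has doubling dimension $d$, then
\[
\reg(K)\le 5H(DLK)^{\frac d{d+1}} .
\]
\end{theorem}

\subsection{Proofs of the Main Theorems}

\begin{lemma}[Witness]\label{lem:witness}
In each episode $k$ the agent plays a pair $z_k$ such that
\[
\forall y\in B^{(k)}:\qquad \Delta_k/H\le r(y)-r(z_k)+L\cdot\dist(y,z_k).
\]
\end{lemma}

\begin{proof}
For $k=1$ any played pair will do. Fix $k\ge2$ and drop the superscripts. If
$V_{h+1}\ge V^*_{h+1}$, then by \eqref{eq:lipQ} each bracket in \eqref{eq:Q} is at
least $Q^*_h(y)+L_1\cdot\dist(x,y)\ge Q^*_h(x)$. As also $1\ge Q^*_H$, we get
$V_h\ge V^*_h$, and by induction $V_1\ge V^*_1$. Since $Q_h(x_h)=V_h(s_h)$ and
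$f(x_h)=s_{h+1}$,
\begin{equation}\label{eq:bellman}
\Delta_k\le V_1(s_1)-\sum_{h=1}^H r(x_h)
=\sum_{h=1}^H\Big[Q_h(x_h)-r(x_h)-V_{h+1}(f(x_h))\Big].
\end{equation}
Let $h$ be the index of a largest summand, and put $z_k=x_h$. Bounding $Q_h(z_k)$ by
the term $y$ of \eqref{eq:Q} gives
\[
\Delta_k/H\le r(y)-r(z_k)+L_1\cdot\dist(y,z_k)
+\big[V_{h+1}(f(y))-V_{h+1}(f(z_k))\big].
\]
The last bracket vanishes if $h=H$. Otherwise $Q_{h+1}$ is $L_1$-Lipschitz, being a
minimum of such functions, and by \eqref{eq:lipf} the bracket is at most
$\sup_a[Q_{h+1}(f(y),a)-Q_{h+1}(f(z_k),a)]\le L_1L_2\cdot\dist(y,z_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Assign each episode $k\le K$ to one net point within distance $\epsilon$ of $z_k$.
Let $k_1<\dots<k_n$ be the episodes assigned to a given point, so that their
witnesses are within $2\epsilon$ of each other. Use $\Delta_{k_1}\le H$, and for
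$i\ge2$ apply Lemma~\ref{lem:witness} to episode $k_i$ with $y=z_{k_{i-1}}$. The
rewards telescope:
\[
\frac1H\sum_{i=1}^n\Delta_{k_i}
\le 1+r(z_{k_1})-r(z_{k_n})+2\epsilon L(n-1)
\le 1+2\epsilon Ln,
\]
where the last step holds because $r$ is $L$-Lipschitz. Now sum over the net points.
\end{proof}

Theorem~\ref{thm:doubling} follows by choosing $\epsilon$, as in \cite{ynw}.

\begin{proof}[Proof of Theorem~\ref{thm:doubling}]
The space is a ball of radius $D$, so for each integer $i\ge0$ it has a $2^{-i}D$-net
with at most $2^{id}$ points. Let $u=DLK$. If $u\ge1$, choose $i$ with
$2^i\le u^{1/(d+1)}<2^{i+1}$. Theorem~\ref{thm:net} then gives
$\reg(K)/H\le2^{id}+2^{1-i}u\le5u^{d/(d+1)}$. For $u<1$, note that by
\eqref{eq:lipQ} every episode satisfies
\begin{equation}\label{eq:trivial}
\Delta_k=\sum_{h=1}^H\big[V^*_h(s^{(k)}_h)-Q^*_h(x^{(k)}_h)\big]\le HDL,
\end{equation}
so $\reg(K)/H\le u\le u^{d/(d+1)}$.
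\end{proof}

\paragraph{About the Constant:}
The proof in \cite{ynw} passes through the inequality
\begin{equation}\label{eq:old}
\Delta_k\le L\sum_{h=1}^H\ \min_{y\in B^{(k)}}\dist(x^{(k)}_h,y),
\end{equation}
derived from its Lemma~6. That lemma pays $L_1$ for the distance bonus, $L_1$ for the
change of reward and $L_1L_2$ for the change of next state. It therefore justifies
\eqref{eq:old} with $(L_2+2)L_1$ in place of $L$, and with $L$ itself \eqref{eq:old}
can fail. Take $H=1$, a single state, actions $\{-1,0,1\}$ with the usual distance,
$r(a)=(1+a)/2$ and $L_1=L_2=1/2$. If the first episode plays $0$, then $-1$ is greedy
in the second. Playing it gives $\Delta_2=1$, while the right side of \eqref{eq:old}
is $3/4$. The slip affects only the constant. Our proof pays for the change of reward
once per net point, and so establishes the theorem exactly as it was stated.

\section{Extensions}

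Lemma~\ref{lem:witness} has two further consequences. Neither is used above.

\subsection{A Sharper Rate}\label{sec:rate}

The abstract of the arXiv version of \cite{ynw} announces the rate
$O(HL(KH)^{(d-1)/d})$, whose exponent in $K$ is smaller than the one proved in that
paper. For fixed $D$, the next bound implies this rate when $d\ge2$. When $d=1$ it
falls short of it by a logarithmic factor.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:doubling},
\[
\reg(K)\le
\begin{cases}
17\,HDL\,K^{(d-1)/d}, & d\ge2,\\
HDL\,(9+8\ln K), & d=1.
\end{cases}
\]
\end{corollary}

\begin{proof}
Since $r$ is $L$-Lipschitz, Lemma~\ref{lem:witness} gives
$\Delta_k\le2HL\cdot\dist(z_j,z_k)$ for $j<k$. Sort the regrets as
$\Delta_{(1)}\ge\dots\ge\Delta_{(K)}$. For $1\le m<K$, choose $i$ with
$2^i\le m^{1/d}<2^{i+1}$, and cover $\cX$ by at most $2^{id}\le m$ balls of radius
$2^{-i}D<2Dm^{-1/d}$. Among the $m+1$ episodes of largest regret, two have their
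witnesses in the same ball. Applying the inequality to the later of the two shows
that $\Delta_{(m+1)}\le8HDL\,m^{-1/d}$. With \eqref{eq:trivial} for $\Delta_{(1)}$,
\[
\reg(K)\le HDL\Big(1+8\sum_{m=1}^{K-1}m^{-1/d}\Big).
\]
The sum is at most $\int_0^K t^{-1/d}\,\mathrm{d}t\le2K^{(d-1)/d}$ for $d\ge2$, and at
most $1+\ln K$ for $d=1$.
\end{proof}

\subsection{A Smaller Experience Buffer}

The agent can find $z_k$ at the end of episode $k$, because it then knows every
summand in \eqref{eq:bellman}. Suppose that it adds only this pair to its buffer,
with the observed reward and next state. The proof of Lemma~\ref{lem:witness} works
for any finite nonempty buffer, and we have applied the lemma only with $y$ an earlier
witness. Theorems~\ref{thm:net} and~\ref{thm:doubling} and Corollary~\ref{cor:rate}
thus hold unchanged for this variant, which stores $K$ transitions instead of $KH$.

\section{Conclusion}

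The regret of each episode of UCRL-FA is controlled by a single state-action pair.
Comparing these pairs within the cells of a net proves the theorem of Yang, Ni and
Wang with its stated constants. Comparing them at all scales gives the exponent
$(d-1)/d$ for $d\ge2$.

\end{document}
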